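\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\def\div{{\rm div}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\dd{\mathrm{d}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Arbitrary long-time behavior of generalized adaptive biasing forces with simplified local mean forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized adaptive biasing force method of Chipot and Leli\`evre applies one bias per reaction coordinate. In its simplified version, each local mean force is computed without the other bias. We show that neither the flat-histogram property nor the weak-coupling convergence theorem extends to this version. We consider the overdamped mean-field dynamics on a torus, with any two linear reaction coordinates that are neither parallel nor orthogonal. The histogram of the first coordinate can then be made to solve, in the weak sense and up to an arbitrarily small error on an unbounded time interval, any McKean--Vlasov equation on the circle with a continuous centered drift. The potentials are arbitrarily close in $C^2$ to decoupled ones, with high barriers along the second coordinate. In particular, the histogram can end up weakly close to any given measure from every smooth positive initial density, or oscillate forever from an open set of them. For this class of potentials, we also find the order of the barrier height at which flatness is lost.
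\end{abstract}

\section{Introduction}

Langevin dynamics is slow to sample a Gibbs measure $Z^{-1}e^{-V}dx$ when $V$ has several deep wells. The adaptive biasing force (ABF) method~\cite{DP,HC} addresses this by estimating the mean force along a few reaction coordinates and cancelling it. Its cost grows exponentially with the number of coordinates. Chipot and Leli\`evre~\cite{CL} therefore proposed a generalized ABF method, which learns only one function of one variable per coordinate.

Let us describe it for two coordinates $\xi_1,\xi_2$ with values in $\T=\R/\Z$, at inverse temperature one:
\begin{equation}\label{eq:GABF}
\left\{
\begin{aligned}
&dX_t=\Big(-\nabla V+\sum_{i=1}^2 b^i_t(\xi_i)\,\nabla\xi_i\Big)(X_t)\,dt+\sqrt2\,dB_t,\\
&b^i_t(z)=\E\big(f^i(X_t)\,\big|\,\xi_i(X_t)=z\big),\qquad i=1,2 .
\end{aligned}
\right.
\end{equation}
The complete local mean force is
\begin{equation}\label{eq:full}
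f^1=\frac{\big(\nabla V-b^2_t(\xi_2)\nabla\xi_2\big)\cdot\nabla\xi_1}{|\nabla\xi_1|^2}-\div\frac{\nabla\xi_1}{|\nabla\xi_1|^2},
\end{equation}
and symmetrically for $f^2$. Two properties are proved in~\cite{CL}. First, if the $|\nabla\xi_i|$ are constant, the law of each $\xi_i(X_t)$, which we call its histogram, solves the heat equation and so becomes flat. Second, for $\xi_i(x)=x_i$, the law of $X_t$ and the biases converge exponentially fast when $\kappa_1\kappa_2<\rho_1\rho_2$. In this weak-coupling condition, the $\kappa_i$ bound mixed derivatives of $V$, and the $\rho_i$ are logarithmic Sobolev constants of the conditional measures of the stationary state.

Section~3.3 of~\cite{CL} suggests, without proof, the more convenient expression
\begin{equation}\label{eq:simp}
f^i=\frac{\nabla V\cdot\nabla\xi_i}{|\nabla\xi_i|^2}-\div\frac{\nabla\xi_i}{|\nabla\xi_i|^2},
\end{equation}
which is the one used in the simulations of that paper. The two formulae agree when $\nabla\xi_1\cdot\nabla\xi_2=0$. One might expect the two properties above to survive approximately when the gradients are nearly orthogonal and the coupling is weak. The purpose of this work is to show that they do not.

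Later results, to our knowledge, do not address this question. For two orthogonal coordinates on $\T^2$, the dynamics~\eqref{eq:GABF} is the periodic analogue of the projected Langevin dynamics of Conforti, Lacker and Pal~\cite{CLP}. Feng, Sauldubois and Zhang~\cite{FSZ} proved that it converges exponentially fast from every initial law, with no smallness assumption. For standard ABF, convergence is proved in~\cite{LRS}, and robustness with respect to non-conservative forces in~\cite{LMM}. Orthogonality is a familiar requirement in implementations~\cite{HFCK}, and it can be avoided by using extended variables~\cite{Zhao}. We know of no previous analysis of~\eqref{eq:simp} when it fails.

We work in the simplest non-orthogonal setting:
\begin{equation}\label{eq:setting}
x\in\T^n,\qquad \xi_i(x)=k_i\cdot x,\qquad k_1,k_2\in\Z^n\text{ linearly independent},\qquad k_1\cdot k_2\neq0 .
\end{equation}
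The angle between $k_1$ and $k_2$ may be arbitrarily close to $\pi/2$. Our potentials have the form $V=U(\xi_2)+w(\xi_1,\xi_2)$, where $w$ is arbitrarily small in $C^2$ and $U$ is large. High barriers along a reaction coordinate, together with weak coupling, are the situation for which the method was designed.

Theorem~\ref{th:main} states that, for~\eqref{eq:GABF} with~\eqref{eq:simp}, such potentials can replace the heat equation for the histogram of $\xi_1$ by any McKean--Vlasov equation with a continuous centered drift, up to a small weak error. This holds after a transient, for every smooth positive initial density. The statement is in the spirit of the realization theorems of Pol\'a\v{c}ik and Rybakowski for parabolic equations~\cite{PR}, and of Tao's notion of universality~\cite{Tao}, although the proof is different.

Section~\ref{sec:univ} contains the theorem and its proof. In Section~\ref{sec:disc}, we show that $U$ has to be large, and we discuss biases constrained to be periodic. Section~\ref{sec:illus} gives two illustrations: the method can trap a coordinate along which there is almost no barrier, and it can fail to converge.

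\section{A universality result}\label{sec:univ}

From now on, we assume~\eqref{eq:setting} and use~\eqref{eq:simp}. The potential is a smooth function of $z=(\xi_1,\xi_2)\in\T^2$, so that $Z_t=(\xi_1,\xi_2)(X_t)$ solves a closed equation. We measure time in units of $|k_1|^{-2}$ and set
$$G_{ij}=\frac{k_i\cdot k_j}{|k_1|^2},\qquad \gamma=G_{12}\ne0,\qquad \tilde\gamma=\frac{G_{12}}{G_{22}},\qquad g=\det G>0 .$$
The density $\psi$ of $Z_t$ satisfies
\begin{equation}\label{eq:FP}
\left\{
\begin{aligned}
&\partial_t\psi=\div\Big(G\big(\nabla\psi+(\nabla V-b)\psi\big)\Big),\qquad b=\big(b^1_t(z_1),b^2_t(z_2)\big),\\
&b^1_t=\frac{\int(\partial_1V+\gamma\,\partial_2V)\,\psi\,dz_2}{\int\psi\,dz_2},\qquad
b^2_t=\frac{\int(\partial_2V+\tilde\gamma\,\partial_1V)\,\psi\,dz_1}{\int\psi\,dz_1}.
\end{aligned}
\right.
\end{equation}
By a \emph{solution} we mean one that starts from a smooth positive probability density. Such solutions exist globally and are unique. Indeed, $\psi\mapsto b\psi$ is locally Lipschitz on positive continuous functions, which gives a local solution by Duhamel's formula. Since $|b|\le C\|\nabla V\|_\infty$, Aronson's Gaussian bounds~\cite{Ar} keep $\psi$ bounded above and away from zero on bounded time intervals. Smoothness follows by bootstrapping.

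We write
$$p_t(z_1)=\int\psi\,dz_2,\qquad \chi=\frac{\psi}{p},\qquad \av{\varphi,p}=\int_\T\varphi\,dp,\qquad e_j(z)=e^{2\pi i jz}.$$
Thus $p$ is the histogram of $\xi_1$, and $\chi$ is the conditional density of $\xi_2$ given $\xi_1$. For a function $h$ on $\T^2$ and $\omega\in\Z$, we set
$$\|h\|^2=\int_{\T^2}|h|^2\,p_t(z_1)\,dz_1\,dz_2,\qquad h_\omega(z_1)=\int_\T h\,e_{-\omega}(z_2)\,dz_2 .$$
The same norm is used for functions of only one of the two variables.

\subsection{Loss of the diffusive behavior}

The first component of $G(b-\nabla V)$ is $b^1-(\partial_1V+\gamma\partial_2V)+\gamma b^2$. Integrating~\eqref{eq:FP} in $z_2$ therefore gives
\begin{equation}\label{eq:marg}
\partial_tp=p''-(vp)',\qquad v=\gamma\int_\T b^2_t(z_2)\,\chi\,dz_2 .
\end{equation}
The drift $v$ comes from the term omitted in~\eqref{eq:simp}.

Let $V=U(z_2)+w(z_1,z_2)$. Then $b^2=U'+q$, where $q=q(t,z_2)$ is the conditional mean of $\partial_2w+\tilde\gamma\partial_1w$ given $z_2$. We introduce
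$$B_1=-\partial_1w,\qquad B_2=q-\partial_2w,\qquad B_0=B_1+\gamma B_2-\int_\T(B_1+\gamma B_2)\chi\,dz_2 .$$
These three functions, $q$, and the integral in $B_0$ are all bounded by $C\|\nabla w\|_\infty$. The definition of $q$ reads
\begin{equation}\label{eq:q}
\int_\T(B_2+\tilde\gamma B_1)\,\chi\,p\,dz_1=0 .
\end{equation}

As in~\cite{LRS,CL}, we study the conditional density separately from the marginal. The following estimate involves neither $U$ nor $v$, and this is what allows us to treat arbitrary initial conditions.

\begin{proposition}\label{pr:energy}
Let $\Pi$ be the projection onto any set of Fourier modes in $z_2$, and let $h=\Pi\chi$. Then
\begin{equation}\label{eq:energy}
\frac{d}{dt}\|h\|^2\le-g\,\|\partial_2h\|^2+\|\Pi(B_0\chi)\|^2+g\,\|\Pi(B_2\chi)\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Set $D=\partial_1+\gamma\partial_2$. We have $x\cdot Gy=(x_1+\gamma x_2)(y_1+\gamma y_2)+gx_2y_2$, and the first component of $G(b-\nabla V)$ equals $v+B_0$. Hence~\eqref{eq:FP} can be written
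\begin{equation}\label{eq:FP2}
\partial_t\psi=D\big(D\psi-(v+B_0)\psi\big)+g\,\partial_2\big(\partial_2\psi-B_2\psi\big).
\end{equation}
Let $\sigma=vp-p'$, so that $\partial_tp=-\sigma'$. Substituting $\psi=p\chi$, we find
$$p\,\partial_t\chi=D\big(p(D\chi-B_0\chi)\big)-\sigma D\chi+g\,p\,\partial_2(\partial_2\chi-B_2\chi).$$
The operator $\Pi$ commutes with $D$, with $\partial_2$, and with multiplication by functions of $z_1$. Apply it, multiply by $\bar h$ and integrate. The terms containing $\sigma$ contribute $-\frac12\int(\sigma D|h|^2+\sigma'|h|^2)=0$, and what remains is
$$\frac12\frac d{dt}\|h\|^2=-\|Dh\|^2-g\|\partial_2h\|^2+\Re\int\Big(D\bar h\;\Pi(B_0\chi)+g\,\partial_2\bar h\;\Pi(B_2\chi)\Big)p .$$
Young's inequality concludes the proof.
\end{proof}

\subsection{Drifts generated by cumulants}

\begin{definition}
A potential is $\varepsilon$-decoupled if $V=U(z_2)+w(z_1,z_2)$, where $U$ and $w$ are real trigonometric polynomials and $\|w\|_{C^2}\le\varepsilon$. A solution is $\varepsilon_0$-prepared if $\|\chi-1\|\le\varepsilon_0$ at time $0$.
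\end{definition}

For small $\varepsilon$, such a potential satisfies the weak-coupling condition of~\cite{CL}, written in the variables $z$, with an arbitrarily large margin. On the one hand, $\kappa_i=\|\partial_1\partial_2V\|_\infty\le\varepsilon$. On the other hand, let $\psi_\infty\propto e^{-V+A^1(z_1)+A^2(z_2)}$ be the density with uniform marginals given by \cite[Proposition~2]{CL}. The two marginal conditions show that $A^1$ and $A^2-U$ oscillate no more than $w$. The Holley--Stroock criterion~\cite{HS} then gives $\rho_i\ge4\pi^2e^{-4\varepsilon}$.

Let $\cP$ be the set of probability measures on $\T$. It is compact for the weak topology, which is metrized by the $L^1$ Wasserstein distance $W$. A functional $\cF$ on $\cP$ is called \emph{cylindrical} if it is a smooth function of finitely many Fourier coefficients. Its derivative is
$$\dd\cF[p](z)=\frac{d}{ds}\Big|_{s=0}\cF\big(p+s(\delta_z-p)\big).$$
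We first show that $v$ can approximate any such derivative.

\begin{proposition}\label{pr:cum}
Let $\cF$ be real and cylindrical, $\varepsilon>0$ and $d\ge1$. There exist an $\varepsilon$-decoupled potential and $\varepsilon_0>0$ such that every solution satisfies, for some $T_1<\infty$,
\begin{equation}\label{eq:cum}
\big|\av{e_j\,(v_t-\dd\cF[p_t]),\,p_t}\big|\le\varepsilon\qquad(t\ge T_1,\ |j|\le d).
\end{equation}
For $\varepsilon_0$-prepared solutions, one can take $T_1\le\varepsilon$, with $|\av{e_j,p_t-p_0}|\le\varepsilon$ for $t\le T_1$ and $|j|\le d$.
\end{proposition}

We will use the following elementary fact several times. Suppose that $|\dot y+\Lambda(y-y^*)|\le E$ on $[t_0,\infty)$, where $\Lambda>0$ and $y^*$ is an $M$-Lipschitz function of time. Then
\begin{equation}\label{eq:relax}
|y-y^*|(t)\le e^{-\Lambda(t-t_0)}\,|y-y^*|(t_0)+\frac{E+M}{\Lambda}.
\end{equation}

\begin{proof}
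\emph{Step 1: the potential.}
By polynomial approximation in $C^1$ on a compact set, we may assume that $\cF$ is a polynomial in the Fourier coefficients. For a finite set $J\subset\Z\setminus\{0\}$ and formal variables $\zeta=(\zeta_j)_{j\in J}$, define
\begin{align*}
K(\zeta)&=\ln\Big\langle\exp\sum_je_j\zeta_j,\ p\Big\rangle=\sum_{\alpha\ne0}K_\alpha(p)\,\zeta^\alpha,\\
Q(\zeta)&=\exp\Big(\sum_je_j\zeta_j-K(\zeta)\Big)=\sum_\alpha Q_\alpha[p]\,\zeta^\alpha,
\end{align*}
where $\alpha\in\mathbb N^J$. Up to factorials, the $K_\alpha$ are the joint cumulants of the $e_j$ under $p$, and the $Q_\alpha$ are the associated Appell polynomials (see~\cite{AT}). Since $\dd K=Q-1$ and $\av{Q,p}=1$, we have $\dd K_\alpha=Q_\alpha$ and $\av{Q_\alpha,p}=0$ for $\alpha\ne0$.

A product of characters is a character. By the formula for cumulants in terms of moments, the joint cumulant of $e_{j_1},\dots,e_{j_r}$ is therefore $(-1)^{r-1}(r-1)!\prod_l\av{e_{j_l},p}$ plus a polynomial of degree less than $r$ in the Fourier coefficients. By induction on the degree, cumulants and constants span all polynomials. Thus, for some $J$, some $m\ge1$ and some complex numbers $\lambda_\alpha$,
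\begin{equation}\label{eq:span}
\cF=\text{const}+\Re\sum_{1\le|\alpha|\le m}\lambda_\alpha K_\alpha,\qquad
\dd\cF=\Re\sum_{1\le|\alpha|\le m}\lambda_\alpha Q_\alpha .
\end{equation}

Let $(\theta_j)_{j\in J}$ be distinct nonnegative powers of $2m+1$. For a large integer $N$, put
$$\eta=N^{-m-2},\qquad \delta=\eta N,\qquad \omega_\alpha=N\,\alpha\cdot\theta,$$
and define $w$ and $U$, with $\int U=0$, by
\begin{equation}\label{eq:pot}
w=-2\eta\sum_{j\in J}\cos2\pi(jz_1+N\theta_jz_2),\qquad
\gamma\,U'=\Re\sum_{1\le|\alpha|\le m}\lambda_\alpha\,\eta^{-|\alpha|}\,e_{-\omega_\alpha}(z_2).
\end{equation}
Below, constants do not depend on $N$, on $t$ or on the solution, and for functions $O(\cdot)$ refers to the norm $\|\cdot\|$. We have $\|w\|_{C^2}\le C/N$ and $\|\nabla w\|_\infty\le C\delta$. We take $\varepsilon_0=\eta^m$. We say that a bound holds \emph{eventually} if it holds for $t\ge T$, where $T$ is finite for every solution and is $0$ for $\varepsilon_0$-prepared solutions.

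For $\omega\in\Z$, let
$$\ell(\omega)=\min\{|\mu|_1:\ \mu\in\Z^J,\ \omega=N\mu\cdot\theta\},\qquad\min\emptyset=\infty .$$
This length is symmetric and subadditive, and the sets $\{\ell\le r\}$ are finite. If $|\mu|_1\le2m$ and $\mu\cdot\theta=0$, then $\mu=0$, because the largest power present exceeds the sum of the other terms. Consequently, for $|\alpha|\le m$, the $\omega_\alpha$ are distinct, $\ell(\omega_\alpha)=|\alpha|$, and
\begin{equation}\label{eq:res}
\ell(\omega)+\ell(\omega_\alpha-\omega)\le|\alpha|\quad\Longleftrightarrow\quad\omega=\omega_{\alpha'}\ \text{ for some }0\le\alpha'\le\alpha .
\end{equation}

\emph{Step 2: size of the Fourier modes.}
Let $\Pi_r$ be the projection onto the modes $\{\ell\ge r\}$. We claim that, for large $N$, eventually
\begin{equation}\label{eq:graded}
\|\Pi_r\chi\|+\|\Pi_rq\|\le C\delta^r,\qquad1\le r\le m .
\end{equation}
For $r=1$, we have $|q|\le C\delta$. With $h=\Pi_1\chi=\chi-1$, inequality~\eqref{eq:energy} gives
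\begin{equation}\label{eq:first}
\frac d{dt}\|h\|^2\le-g\|\partial_2h\|^2+C\delta^2(1+\|h\|^2).
\end{equation}
Since $\|\partial_2h\|\ge2\pi\|h\|$ and $\delta$ is small, the claim follows for $r=1$.

Assume the claim up to some $r<m$, and split
$$q(\chi-1)=q\,\Pi_r\chi+\sum_{1\le\ell(\omega)<r}\chi_\omega(z_1)\,e_\omega(z_2)\,q(z_2).$$
The first term is $O(\delta^{r+1})$. After applying $\Pi_{r+1}$, each term of the finite sum has norm at most $\|\chi_\omega\|\,\|\Pi_{r+1-\ell(\omega)}q\|\le C\delta^{r+1}$. Hence $\Pi_{r+1}(q(\chi-1))=O(\delta^{r+1})$. All the modes of $w$ have length one, so also
$$\Pi_{r+1}(\chi\,\partial_iw)=\Pi_{r+1}\big((\Pi_r\chi)\,\partial_iw\big)=O(\delta^{r+1}).$$
Now~\eqref{eq:q} can be written
$$q=\int(\partial_2w+\tilde\gamma\partial_1w)\chi\,p\,dz_1-\int q(\chi-1)\,p\,dz_1,$$
and therefore $\Pi_{r+1}q=O(\delta^{r+1})$. It follows that $\Pi_{r+1}(B_2\chi)$ and $\Pi_{r+1}(B_0\chi)$ are $O(\delta^{r+1})$; for the latter, recall that the integral in $B_0$ depends only on $z_1$ and is bounded by $C\delta$. Inequality~\eqref{eq:energy} then yields $\|\Pi_{r+1}\chi\|\le C\delta^{r+1}$ eventually, since for prepared solutions this norm is initially at most $\eta^m\le\delta^{r+1}$. This proves~\eqref{eq:graded}.

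\emph{Step 3: the resonant modes.}
For $1\le|\alpha|\le m$, put
$$c_\alpha=\eta^{-|\alpha|}\chi_{\omega_\alpha},\qquad r_\alpha=N^{-1}\eta^{-|\alpha|}q_{\omega_\alpha},$$
and let $c_0=1$. Here $c_\alpha$ is a function of $(t,z_1)$, and $r_\alpha$ is a function of $t$. With $1_j$ denoting the unit multi-indices, define
$$S_\alpha=\sum_{j:\,\alpha_j>0}2\pi i\,\theta_j\,e_j\,c_{\alpha-1_j}+\sum_{0\ne\alpha'\le\alpha}r_{\alpha'}\,c_{\alpha-\alpha'} .$$
We prove by induction on $|\alpha|$ that, eventually, $\|c_\alpha\|+|r_\alpha|+\|S_\alpha\|\le C$ and
\begin{equation}\label{eq:modes}
\begin{gathered}
\eta^{-|\alpha|}(B_2\chi)_{\omega_\alpha}=NS_\alpha+O(1),\qquad
\eta^{-|\alpha|}(B_0\chi)_{\omega_\alpha}=\gamma NS_\alpha+O(1),\\
\av{S_\alpha,p}=O(1/N).
\end{gathered}
\end{equation}
Write
$$(q\chi)_{\omega_\alpha}=(q\,\Pi_{|\alpha|}\chi)_{\omega_\alpha}+\sum_{\ell(\omega)<|\alpha|}q_{\omega_\alpha-\omega}\,\chi_\omega .$$
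The first term is $O(\delta^{|\alpha|+1})$. A term of the sum that does not satisfy~\eqref{eq:res} has $\omega\neq0$ and $\ell(\omega_\alpha-\omega)\ge|\alpha|+1-\ell(\omega)$, so it is also $O(\delta^{|\alpha|+1})$ by~\eqref{eq:graded}. The remaining terms give $N\eta^{|\alpha|}$ times the second sum in $S_\alpha$.

In the same way, $(-\chi\,\partial_2w)_{\omega_\alpha}$ is $N\eta^{|\alpha|}$ times the first sum in $S_\alpha$, up to $O(\delta^{|\alpha|+1})$. Since $\eta^{-|\alpha|}\delta^{|\alpha|+1}=\eta N^{|\alpha|+1}\le1$, the first relation in~\eqref{eq:modes} follows. The derivative $\partial_1w$ carries no factor $N$, so the induction hypothesis gives $\eta^{-|\alpha|}(B_1\chi)_{\omega_\alpha}=O(1)$. The integral in $B_0$ contributes $O(\delta^{|\alpha|+1})$ to $(B_0\chi)_{\omega_\alpha}$. This proves the second relation, and the third follows from~\eqref{eq:q}.

The function $S_\alpha-r_\alpha$ involves only multi-indices of lower order. The third relation thus bounds $r_\alpha$, and then $\|S_\alpha\|$. Finally, \eqref{eq:energy} applied to the single mode $\omega_\alpha$ gives
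$$\frac d{dt}\|c_\alpha\|^2\le-4\pi^2gN^2\|c_\alpha\|^2+CN^2 .$$
For prepared solutions, $\|c_\alpha\|\le1$ at time $0$. The induction is complete.

By~\eqref{eq:marg} and~\eqref{eq:pot},
\begin{equation}\label{eq:v}
v=\Re\sum_{1\le|\alpha|\le m}\lambda_\alpha c_\alpha+O(\delta).
\end{equation}
Let $T$ be a time after which all the preceding bounds hold. For $t\ge T$ we have $\|v\|\le C$. By~\eqref{eq:marg}, each Fourier coefficient of $p_t$ is then Lipschitz in time, uniformly in $N$. The same is true of any fixed polynomial in these coefficients.

\emph{Step 4: identification of the modes.}
Set $R_\alpha=-2\pi i(\alpha\cdot\theta)K_\alpha$. Applying the derivation $\sum_j2\pi i\theta_j\zeta_j\partial_{\zeta_j}$ to the definition of $Q$ gives
\begin{equation}\label{eq:rec}
2\pi i(\alpha\cdot\theta)\,Q_\alpha=\sum_{j:\,\alpha_j>0}2\pi i\,\theta_j\,e_j\,Q_{\alpha-1_j}+\sum_{0\ne\alpha'\le\alpha}R_{\alpha'}\,Q_{\alpha-\alpha'} .
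\end{equation}
We claim that, for $1\le|\alpha|\le m$, for $t\ge T+|\alpha|/N$, and for each fixed trigonometric polynomial $\varphi$,
\begin{equation}\label{eq:ident}
r_\alpha=R_\alpha(p_t)+O(1/N),\qquad\av{\varphi c_\alpha,p_t}=\av{\varphi Q_\alpha[p_t],p_t}+O(1/N).
\end{equation}
Note that $c_0=Q_0=1$, and assume the claim at all lower orders. Integrate~\eqref{eq:rec} against $p$ and compare with $\av{S_\alpha,p}=O(1/N)$. This gives the first relation for $t\ge T+(|\alpha|-1)/N$. For the same times, it follows that
$$\av{\varphi S_\alpha,p}=2\pi i(\alpha\cdot\theta)\av{\varphi Q_\alpha,p}+O(1/N).$$

Let $y=\av{\varphi c_\alpha,p}$ and $\Lambda=4\pi^2\omega_\alpha^2(\gamma^2+g)$, which is of order $N^2$. Test~\eqref{eq:FP2} against $\eta^{-|\alpha|}\varphi(z_1)e_{-\omega_\alpha}(z_2)$. The terms containing $v$ are $O(N)$ by the Cauchy--Schwarz inequality, and so are those containing a derivative of $\varphi$. Using~\eqref{eq:modes} for the other terms, we obtain
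\begin{align*}
\dot y&=-\Lambda y-2\pi i\,\omega_\alpha(\gamma^2+g)\,N\av{\varphi S_\alpha,p}+O(N)\\
&=-\Lambda\big(y-\av{\varphi Q_\alpha,p}\big)+O(N).
\end{align*}
The quantity $\av{\varphi Q_\alpha,p}$ is a polynomial in the Fourier coefficients of $p$, so it is uniformly Lipschitz in time. Thus~\eqref{eq:relax} gives the second relation in~\eqref{eq:ident}.

For large $N$, equations~\eqref{eq:span}, \eqref{eq:v} and~\eqref{eq:ident} imply~\eqref{eq:cum} with $T_1=T+m/N$. For prepared solutions, $T=0$, and each Fourier coefficient varies by $O(1/N)$ on $[0,T_1]$.
\end{proof}

\subsection{Universality}

We now remove the restriction that the drift be a derivative. For a continuous function $F:\T\times\cP\to\R$, consider the McKean--Vlasov equation with centered drift
\begin{equation}\label{eq:MV}
\partial_tp=p''-\big(\bar F[p]\,p\big)',\qquad\bar F[p]=F(\cdot,p)-\av{F(\cdot,p),p}.
\end{equation}
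Centering does not restrict the possible motions of a smooth positive density, since a flux on the circle is determined by its derivative only up to a constant. Our main result is the following.

\begin{theorem}\label{th:main}
Assume~\eqref{eq:setting}. Let $F:\T\times\cP\to\R$ be continuous, $\varepsilon>0$ and $d\ge1$. There exist an $\varepsilon$-decoupled potential and $\varepsilon_0>0$ such that every solution of~\eqref{eq:FP} satisfies, for some $T<\infty$,
\begin{equation}\label{eq:main}
\Big|\av{e_j,p_t-p_s}-\int_s^t\big\langle e_j''+e_j'\,\bar F[p_\tau],\,p_\tau\big\rangle\,d\tau\Big|\le\varepsilon\,(1+t-s)
\end{equation}
for all $T\le s\le t$ and $|j|\le d$. For $\varepsilon_0$-prepared solutions, one can take $T=0$.
\end{theorem}

With the complete force~\eqref{eq:full}, the histogram solves~\eqref{eq:MV} with $F=0$, whatever the potential. With the simplified force, every $F$ occurs approximately, however weak the coupling and however small the defect of orthogonality.

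The idea of the proof is that an oscillating drift of frequency $L$ copies the low Fourier coefficients of $p$ to frequencies near $L$. A functional can read them there, and the resulting extra term in its derivative averages out. The scaling, amplitude $\sqrt L$ at frequency $L$, is the one used to generate Lie brackets by oscillating controls~\cite{KJ}.

\begin{proof}
By the Stone--Weierstrass theorem, we may assume that
$$F(z,p)=\sum_{r=1}^IF_r(a(p))\,\varphi_r(z),\qquad a_r(p)=\av{\varphi_r,p},$$
where the $\varphi_r$ belong to the real Fourier basis and the $F_r$ are smooth and compactly supported. For a large integer $L$, write $e_L=\mathsf c+i\,\mathsf s$, and define
\begin{equation}\label{eq:FL}
\cF(p)=-4\pi\sqrt L\,\av{\mathsf s,p}+\sum_rF_r(\tilde a(p))\,a_r(p),\qquad\tilde a_r(p)=\sqrt L\,\av{\varphi_r\mathsf c,p}.
\end{equation}
Then $\dd\cF[p]=u-\av{u,p}$, with
$$u=\sqrt L\,(\vartheta\,\mathsf c-4\pi\,\mathsf s)+\sum_rF_r(\tilde a)\,\varphi_r,\qquad
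\vartheta=\sum_{r,l}\partial_lF_r(\tilde a)\,a_r\,\varphi_l .$$
In this proof, constants do not depend on $L$, on $t$ or on the solution. Note that $\vartheta$ is a real trigonometric polynomial of bounded degree with bounded coefficients.

Take the potential given by Proposition~\ref{pr:cum} for this $\cF$, with $3L$ in place of $d$ and $1/L$ in place of $\varepsilon$. Since $|\dd\cF|\le C\sqrt L$, equations~\eqref{eq:marg} and~\eqref{eq:cum} give
$$\frac d{dt}\av{e_j,p}=-4\pi^2j^2\av{e_j,p}+O\big(|j|\sqrt L\big)\qquad(t\ge T_1,\ |j|\le3L).$$
Hence each fixed Fourier coefficient is $C\sqrt L$-Lipschitz on $[T_1,\infty)$. Moreover, for $t\ge T_1+1/L$,
\begin{equation}\label{eq:high}
\av{e_j,p}=O(L^{-1/2})\quad\text{for }L/2\le|j|\le3L,\qquad\text{and thus}\qquad\av{u,p}=O(1).
\end{equation}

Fix a real trigonometric polynomial $\varphi$, and let $y_\varphi=\sqrt L\av{\varphi e_L,p}$, which is bounded by~\eqref{eq:high}. We have $e_L\mathsf c=(1+e_{2L})/2$ and $e_L\mathsf s=i(1-e_{2L})/2$. Therefore~\eqref{eq:cum} and~\eqref{eq:high} give
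$$\av{\varphi e_Lv,p}=\frac{\sqrt L}2\av{\varphi(\vartheta-4\pi i),p}+O(1).$$
Testing~\eqref{eq:marg} against $\sqrt L\,\varphi e_L$, we obtain
\begin{equation}\label{eq:side}
\dot y_\varphi=-4\pi^2L^2\Big(y_\varphi-\av{\varphi,p}-\frac{i}{4\pi}\av{\varphi\vartheta,p}\Big)+O(L^{3/2}).
\end{equation}
Apply~\eqref{eq:relax} to the real part. For $t\ge T_1+2/L$, this yields
\begin{equation}\label{eq:cos}
\sqrt L\,\av{\varphi\,\mathsf c,p}=\av{\varphi,p}+O(L^{-1/2}).
\end{equation}
In particular, $\tilde a=a+O(L^{-1/2})$. Replacing $\tilde a$ by $a$ in $\vartheta$, we see that $\av{\varphi\vartheta,p}$ is within $O(L^{-1/2})$ of a $C\sqrt L$-Lipschitz function of time. We can now apply~\eqref{eq:relax} to the imaginary part of~\eqref{eq:side}. For $t\ge T_1+3/L$, it yields
\begin{equation}\label{eq:sin}
4\pi\sqrt L\,\av{\varphi\,\mathsf s,p}=\av{\varphi\vartheta,p}+O(L^{-1/2}).
\end{equation}

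By~\eqref{eq:cos}, applied to the functions $\varphi\varphi_l$, the right-hand side of~\eqref{eq:sin} also equals $\sqrt L\av{\varphi\vartheta\,\mathsf c,p}+O(L^{-1/2})$. The two oscillating terms of $u$ thus cancel, and
$$\av{\varphi u,p}=\av{\varphi F(\cdot,p),p}+O(L^{-1/2}).$$
Using this also with $\varphi=1$, we conclude from~\eqref{eq:cum} that
$$\av{\varphi v,p}=\av{\varphi\bar F[p],p}+O(L^{-1/2})\qquad(t\ge T_1+3/L).$$
For large $L$, this and~\eqref{eq:marg} prove~\eqref{eq:main} with $T=T_1+3/L$. For prepared solutions, $T_1+3/L\le4/L$, and both terms on the left of~\eqref{eq:main} are $O(L^{-1/2})$ when $s,t\le T_1+3/L$. Hence $T=0$ is admissible.
\end{proof}

\section{Discussion and generalizations}\label{sec:disc}

\subsection{The size of the barrier}

The function $U$ in~\eqref{eq:pot} is large, and this cannot be avoided. Let $H(p|\nu)=\int\ln(p/\nu)\,p$ denote the relative entropy.

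\begin{proposition}\label{pr:upper}
There exist $\delta_0,C>0$, depending only on $k_1,k_2$, with the following property. If $V=U(z_2)+w(z_1,z_2)$ is smooth and $\|\nabla w\|_\infty\le\delta_0$, then every solution satisfies
$$\limsup_{t\to\infty}H(p_t|1)\le C\,\|\nabla w\|_\infty^2\big(1+\|U\|_{L^2}^2\big).$$
\end{proposition}

\begin{proof}
Inequality~\eqref{eq:first} holds with $\delta=\|\nabla w\|_\infty$. For small $\delta_0$, it implies $\limsup\|\chi-1\|^2\le C\delta^2$. Integrating it then gives $\limsup\int_t^{t+1}\|\partial_2\chi\|^2\le C\delta^2$. Since $v=\gamma\int(q\chi-U\partial_2\chi)\,dz_2$, we get
$$\limsup_{t\to\infty}\int_t^{t+1}\|v\|^2\le C\delta^2\big(1+\|U\|_{L^2}^2\big).$$
By~\eqref{eq:marg} and the logarithmic Sobolev inequality $\int p'^2/p\ge8\pi^2H(p|1)$ on $\T$,
$$\frac d{dt}H(p|1)=-\int\frac{p'^2}p+\int vp'\le-4\pi^2H(p|1)+\frac12\|v\|^2 .$$
Gronwall's lemma concludes the proof.
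\end{proof}

Corollary~\ref{co:sharp} below shows that the term $\|\nabla w\|^2_\infty\|U\|^2_{L^2}$ has the right order when it is at most of order one. Within this class of potentials, the simplified scheme therefore needs the \emph{product} of the coupling force and the barrier height to be small.

\subsection{The case of periodic biases}\label{sec:even}

In~\eqref{eq:GABF}, as in the analysis of~\cite{CL}, the function $b^i_t$ need not have zero average on $\T$. One may subtract this average so that the biasing potential is periodic. The following observation shows that this does not restore the two properties.

\begin{proposition}\label{pr:even}
Let $\check p$ denote the image of $p$ under $z\mapsto-z$. If $F(-z,\check p)=-F(z,p)$ for all $(z,p)$, then the potential in Theorem~\ref{th:main} can be chosen even. In that case, for every even initial density, both $b^1_t$ and $b^2_t$ have zero average at all times.
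\end{proposition}

\begin{proof}
The Stone--Weierstrass approximation of $F$ can be symmetrized. Each $\varphi_r$ is even or odd, and $\tilde a$ transforms under reflection in the same way as $a$. The functional~\eqref{eq:FL} then satisfies $\cF(\check p)=-\cF(p)$, and its polynomial approximation can be chosen with the same property. Since $K_\alpha(\check p)=\overline{K_\alpha(p)}$, the $\lambda_\alpha$ in~\eqref{eq:span} can be taken purely imaginary. The functions $U$ and $w$ in~\eqref{eq:pot} are then even. By uniqueness, an even initial density gives an even solution, and so the $b^i_t$ are odd.
\end{proof}

These even solutions therefore also solve the dynamics in which the averages are subtracted. We make no claim about their stability under non-even perturbations for that dynamics.

\subsection{Further remarks}

The $C^2$ norm of $w$ can be replaced by any $C^k$ norm, by taking $\eta=N^{-m-k}$, $k\ge2$, in the proof of Proposition~\ref{pr:cum}.

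Our results concern overdamped dynamics with exact conditional expectations, which is the setting of the theorems of~\cite{CL}. The simulations of that paper use kinetic Langevin dynamics and time averages, which are not covered here. Our potentials are also constructed for the purpose. They show which guarantees are impossible for~\eqref{eq:simp}, and they do not describe a typical molecule.

\section{Illustrations for the long-time behavior}\label{sec:illus}

\subsection{Passing to the limit}

Fix $F$, and let $V^l$ be the potential given by Theorem~\ref{th:main} with $\varepsilon=1/l$ and $d=l$.

\begin{lemma}\label{le:comp}
For each $l$, let $p^l$ be the histogram of a solution with potential $V^l$, let $T_l$ be the corresponding time in Theorem~\ref{th:main}, and let $t_l\ge T_l$. Along a subsequence, $t_l-T_l\to t_*\in[0,\infty]$, and there is a continuous weak solution $p:[-t_*,\infty)\cap\R\to\cP$ of~\eqref{eq:MV} such that $p^l_{t_l+s_l}\to p_s$ whenever $s_l\to s$ and $t_l+s_l\ge T_l$.
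\end{lemma}

\begin{proof}
By~\eqref{eq:main}, we have $|\av{e_j,p^l_t-p^l_s}|\le C_j|t-s|+1/l$ for $l\ge|j|$ and $s,t\ge T_l$. Since $\cP$ is compact, the Arzel\`a--Ascoli diagonal argument provides a locally uniform limit. The continuity of $F$ allows us to pass to the limit in~\eqref{eq:main}.
\end{proof}

We also use a standard consequence of Aronson's bounds~\cite{Ar} and Duhamel's formula. Let $p$ be a continuous probability-valued weak solution of $\partial_tp=p''-(up)'$ on $[t_0,\infty)$, with $|u|\le M$. Then
\begin{equation}\label{eq:reg}
p_t\ge c(M)>0\qquad\text{and}\qquad\|p_t\|_{C^{1/2}}\le C(M)\qquad(t\ge t_0+1).
\end{equation}
If $p_{t_0}$ is smooth, the second bound holds for all $t\ge t_0$, with a constant that also depends on $p_{t_0}$.

\subsection{Trapping of a coordinate}

\begin{corollary}\label{co:trap}
Assume~\eqref{eq:setting}. For every $\nu\in\cP$ and $\varepsilon>0$, there is an $\varepsilon$-decoupled potential such that every solution of~\eqref{eq:FP} satisfies $\limsup_{t\to\infty}W(p_t,\nu)\le\varepsilon$.
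\end{corollary}

For such a potential, the free energy along $\xi_1$ oscillates by at most $2\varepsilon$, so the Gibbs marginal of $\xi_1$ is almost uniform. Yet, if $\nu$ is a Dirac mass, the bias eventually keeps $\xi_1$ near one point with high probability at each time, whatever the initial density.

\begin{proof}
We may assume that $\nu$ is a smooth positive density. Take $F=(\ln\nu)'$. We first show that $p\equiv\nu$ is the only solution of~\eqref{eq:MV} defined for all $t\in\R$.

Such a solution is smooth in space, and $p\ge c>0$ by~\eqref{eq:reg}. Put $h=(\ln(p/\nu))'$. Since $\av{h,p}=-\av{F,p}$, the flux is $\bar Fp-p'=-p\,(h-\av{h,p})$. Using $\int h\,dz=0$, we obtain
$$\frac d{dt}H(p|\nu)=-\int\big(h-\av{h,p}\big)^2p\le-c\int h^2\,dz\le-c\,H(p|\nu)^2 .$$
The last step holds because $\ln(p/\nu)$ vanishes somewhere, so that $H(p|\nu)\le\int|h|\,dz$. It follows that $H(p_t|\nu)\le1/(c(t-s))$ for all $s<t$. Hence $p_t=\nu$.

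If the conclusion failed for infinitely many $V^l$, there would be solutions and times $t_l\ge T_l+l$ with $W(p^l_{t_l},\nu)\ge\varepsilon$. Lemma~\ref{le:comp} would then give a solution on $\R$ different from $\nu$, which is impossible.
\end{proof}

\begin{corollary}\label{co:sharp}
Assume~\eqref{eq:setting}. There is an absolute constant $c>0$ such that, for all $\lambda\in(0,1]$ and $\varepsilon>0$, some $\varepsilon$-decoupled potential satisfies
$$\|\nabla w\|_\infty\|U\|_{L^2}\le\frac{4\lambda}{|\gamma|}\qquad\text{and}\qquad\liminf_{t\to\infty}H(p_t|1)\ge c\lambda^2\quad\text{for every solution.}$$
\end{corollary}

\begin{proof}
Let $F=\lambda\cos2\pi z$ and $\cF(p)=\av{F,p}$, so that $\dd\cF=\bar F$. In~\eqref{eq:pot}, we can take $J=\{1\}$ and $m=\theta_1=1$. Then $\|\nabla w\|_\infty\le8\pi\eta N$ and $\|U\|_{L^2}\le\lambda/(2\pi|\gamma|\eta N)$.

By Proposition~\ref{pr:cum}, these potentials satisfy~\eqref{eq:main} for large $N$. The preceding proof shows that $p_t$ is eventually as close as we wish to $\nu\propto\exp(\lambda\sin(2\pi z)/2\pi)$. Now $\av{\sin2\pi z,\nu}\ge c'\lambda$ for an absolute constant $c'>0$, and $2H(p|1)\ge\av{\sin2\pi z,p}^2$ by the Csisz\'ar--Kullback inequality.
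\end{proof}

\subsection{Prescribed dynamics and persistent oscillations}

Let $\cP_d$ be the set of positive probability densities that are trigonometric polynomials of degree at most $d$. It is open in an affine space of dimension $2d$. Let $\pi_d$ denote the truncation of Fourier series to $|j|\le d$.

\begin{corollary}\label{co:dyn}
Assume~\eqref{eq:setting}. Let $\Omega\subset\cP_d$ be a compact domain with smooth boundary. Let $Y$ be a smooth vector field on $\Omega$ that points strictly inward on $\partial\Omega$, and let $\Phi_s$ be its forward flow. Let $P_0$ be an interior point of $\Omega$, and let $\varepsilon,\tau>0$. There is an $\varepsilon$-decoupled potential such that every solution of~\eqref{eq:FP} whose initial density is close enough to $P_0(z_1)$ in $L^\infty(\T^2)$ satisfies
$$\pi_dp_t\in\Omega,\qquad W\big(p_{t+s},\Phi_s(\pi_dp_t)\big)\le\varepsilon\qquad\text{for all }t\ge0,\ 0\le s\le\tau .$$
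\end{corollary}

\begin{proof}
Extend $Y$ smoothly to the whole affine space. Let $\Gamma(\cdot,P)$ be the primitive of $P''-Y(P)$ with zero average, and let $2c=\min\{P(z):P\in\Omega,\ z\in\T\}$. With an even mollifier $\varrho_\sigma$ of width $\sigma$, define
$$F(z,p)=\frac{\Gamma(z,\pi_dp)}{\max\big(c,(\varrho_\sigma*p)(z)\big)} .$$
This function is continuous, and it is bounded uniformly in $\sigma$.

Call a solution of~\eqref{eq:MV} \emph{admissible} if it is defined on $\R$ or starts from $P_0$. By~\eqref{eq:reg}, admissible solutions are bounded in $C^{1/2}$, uniformly in time and in $\sigma$. On bounded subsets of $C^{1/2}$, weak convergence implies uniform convergence. We can thus fix $r>0$, independent of $\sigma$, such that an admissible solution satisfies $p_t\ge3c/2$ whenever $p_t$ belongs to the closed set
$$\cN=\{p\in\cP:\ \pi_dp\in\Omega,\ W(p,\pi_dp)\le r\}.$$
At such times, $Fp=\Gamma+O(\sqrt\sigma)$ uniformly in $z$. Since $\int\Gamma=0$, also $\bar Fp=\Gamma+O(\sqrt\sigma)$.

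Suppose that an admissible solution lies in $\cN$ at all times up to $t$, and put $P=\pi_dp$. The remainder $p-P$ has zero average and solves the heat equation with a source that is the derivative of a function of size $O(\sqrt\sigma)$ in $L^2$. It either vanishes initially or is bounded as time tends to $-\infty$. Up to time $t$, we therefore have
\begin{equation}\label{eq:track}
\dot P=Y(P)+O(\sqrt\sigma),\qquad\|p-P\|_{L^2}=O(\sqrt\sigma).
\end{equation}
We fix $\sigma$ so small that~\eqref{eq:track} has two consequences.
\begin{itemize}
\item[(i)] An admissible solution that lies in $\cN$ up to time $t$ is in the interior of $\cN$ at time $t$. Indeed, $W(p_t,P_t)<r$, and $P$ cannot arrive at $\partial\Omega$ from within $\Omega$, because $\dot P$ would point strictly inward there.
\item[(ii)] An admissible solution that always lies in $\cN$ satisfies $W(p_{t+s},\Phi_s(\pi_dp_t))\le\varepsilon/2$ for $0\le s\le\tau$. This follows from Gronwall's lemma.
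\end{itemize}

Now take the potentials $V^l$ associated with $F$. Consider initial densities within a distance $\varepsilon_l$ of $P_0(z_1)$ in $L^\infty$, where $\varepsilon_l\to0$ is small enough that the solutions are prepared. Then $T_l=0$, and every limit given by Lemma~\ref{le:comp} is admissible.

Suppose that, for infinitely many $l$, one of these solutions reaches $\partial\cN$. Applying the lemma at the first hitting times gives a contradiction with~(i). So, for large $l$, all of them stay in $\cN$. If the stated inequality failed for infinitely many $l$, at times $t_l$ and $s_l\le\tau$, the lemma would give a contradiction with~(ii).
\end{proof}

Since $d$ is arbitrary, any finite-dimensional flow with a compact trapping region of this kind can be reproduced in this sense. It suffices to rescale the region and, if the dimension is odd, to add one contracting direction.

For an explicit failure of convergence, take $d=2$ and write
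$$P=1+\sum_{j=1}^2\big(x_j\cos2\pi jz+y_j\sin2\pi jz\big),\qquad\Omega=\Big\{\big(|x|-\tfrac14\big)^2+|y|^2\le\tfrac1{64}\Big\}\subset\cP_2 .$$
In polar coordinates $(R,\phi)$ for $x$, let $Y$ be given by
$$\dot R=\tfrac14-R,\qquad\dot\phi=\pi,\qquad\dot y=-y .$$
This field points strictly inward on $\partial\Omega$. The map $\Phi_1$ reverses the direction of $x$, and $|x|\ge1/8$ on $\Omega$. Apply Corollary~\ref{co:dyn} with $\tau=1$ and any small enough $\varepsilon$. For an open set of initial densities, the cosine coefficients $x(t)$ of $\pi_2p_t$ satisfy
$$|x(t+1)-x(t)|\ge\tfrac18\qquad\text{for all }t\ge0 .$$
The law of $X_t$ therefore has no limit, even weakly. The pair $(b^1_t,b^2_t)$ has no uniform limit either. Otherwise, by Girsanov's theorem and the uniform ergodicity of the limiting elliptic diffusion on $\T^2$, the law of $Z_t$ would converge to the invariant measure of that diffusion.

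Finally, $\Omega$ and $Y$ are invariant under the reflection $y\mapsto-y$. With a symmetric extension of $Y$, the function $F$ satisfies the assumption of Proposition~\ref{pr:even}, and so does $F=(\ln\nu)'$ in Corollary~\ref{co:trap} when $\nu$ is even. For even initial densities, both the oscillations and the trapping therefore persist when the biasing potentials are constrained to be periodic.

\end{document}
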